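\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{\bf The exact Gaussian term in the chaining bound and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Gaussian part of the Bernstein type chaining bound holds with constant one and in both directions. Let the $\psi_1$ and $L_2$ norms be equivalent on the span of a class of centered functions. Then the expected supremum of a sum of $N$ independent copies differs from its Gaussian counterpart by at most $\gamma_1$ of the class times a logarithmic factor. The class may be infinite, and no convexity, smoothness or spectral condition is needed. As an application we identify the supremum of the centered sum of squares, on an arbitrary set, for matrices with i.i.d.\ subgaussian entries. The error cannot be improved in general except for the logarithm. This covers the restricted isometry constants of compressed sensing.
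\end{abstract}

\section{Introduction}

Let $S(f)=\sum_{i\le N}f(X_i)$, where $f$ runs over a class $\cF$ of centered functions. Chaining with two distances \cite{Tal} bounds $\E\sup S(f)$ by a multiple of $\sqrt N\gamma_2(\cF,L_2)+\gamma_1(\cF,\psi_1)$. For averages of squares over a class of $\psi_2$ radius $\alpha$, the corresponding bound is $\alpha\gamma_2/\sqrt N+\gamma_2^2/N$ \cite{MPT}. Bednorz \cite{Bed} and Dirksen \cite{Dir} found the right concentration above it, and heavier tails are treated in \cite{MP,Men}. In these results the first term stands in for the supremum of the limiting Gaussian process $Z$, and it carries an unspecified constant. We ask what error is made if it is replaced by that supremum itself. Our answer, Theorem \ref{main}, is
$$
\Big|\E\sup_{f\in\cF}S(f)-\E\sup_{f\in\cF}Z(f)\Big|\le CK\gamma_1\log^5\Big(2+\frac{ND}{\gamma_1}\Big),
$$
where $D$ is the diameter of $\cF$ and $K$ compares the $\psi_1$ and $L_2$ norms.

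Direct Gaussian approximation of suprema was developed in \cite{CCK}, at the rate $N^{-1/6}$. For finite classes the rate was improved to $N^{-1/4}$ in \cite{CCKK1} and recently to the optimal $N^{-1/2}$ in \cite{CCKK2}. These methods use one net, whose whole entropy is paid for at the scale of the diameter. Suppose that the $\varepsilon$-entropy of $\cF$ is $\varepsilon^{-\beta}$ with $\beta<1$. Even an optimal error $D\log|T|$ on a net $T$ then gives only
$$
\inf_\varepsilon\big(\varepsilon^{-\beta}+\sqrt N\varepsilon^{1-\beta/2}\big)\asymp N^{\beta/(2+\beta)},
$$
whereas Theorem \ref{main} gives $\log^5N$. For Gaussian samples, sharp leading constants for some quadratic processes were obtained by Han \cite{Han} from comparison theorems.

The difficulty is that a difference of two expected suprema cannot be chained, because the fine levels of the net help to decide which coarse cell contains the maximizer. We chain the third derivative of a smoothed maximum instead. The nearest point maps are replaced by resolvents of the Markov generator defined by its Hessian. The main step, Proposition \ref{key}, shows that each resolvent sees only the entropy at its own scale.

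The smoothed maximum is McFadden's nested logit \cite{McF}, and the interpolation is the usual Slepian--Stein one. An entropy correction of the test function is used for rectangles by He and Cheng (see the account in \cite{Dep}), and we claim no priority for the one-scale estimates of Section 3. We do not know whether the logarithm or the norm equivalence can be removed.

\section{Exponential control of increments}

Throughout, $X,X_1,\dots,X_N$ are i.i.d., $N\ge2$, classes of functions are countable, and $C$ denotes absolute constants. Let $\|f\|_{\psi_p}=\inf\{c>0:\E\exp(|f(X)/c|^p)\le2\}$. An increasing sequence $\cF_n\subset\cF$ is admissible if $|\cF_0|=1$ and $|\cF_n|\le2^{2^n}$. For a distance $d$, let $\pi_nf$ be a nearest point to $f$ in $\cF_n$, and put
$$
\gamma_p(\cF,d)=\inf\sup_{f}\sum_{n\ge0}2^{n/p}d(f,\cF_n).
$$
We use the standard chaining estimate above a level. Let $V$ be a process with values in a normed space, and suppose that $V(f)-V(g)$ has $L_{2^{n+2}}$ norm at most $c_nd(f,g)$ for $n\ge n_*$. Then
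\begin{equation}\label{chain}
\Big\|\sup_f|V(f)-V(\pi_{n_*}f)|\Big\|_{2}\le C\sup_f\sum_{n\ge n_*}c_nd(f,\cF_n),
\end{equation}
provided $\bigcup\cF_n$ is dense. Indeed, the probability that some link of some level $n$ exceeds $wc_n$ times its length is at most $\sum_n(2/w)^{2^{n+2}}$. We always choose $n_*$ so that $N\le2^{n_*}<2N$.

For a class $\cF$ of centered functions let $S(f)=\sum_{i\le N}f(X_i)$, and let $Z$ be the centered Gaussian process with the same covariance. We study
$$
\Delta(\cF)=\sup_m\Big|\E\sup_{f\in\cF}\big(S(f)+m(f)\big)-\E\sup_{f\in\cF}\big(Z(f)+m(f)\big)\Big|,
$$
where the drift $m$ is any real function that is bounded above. Letting $m\to-\infty$ on a subset shows that $\Delta$ is monotone in $\cF$. Our assumption is that, for some $K\ge1$,
\begin{equation}\label{H}
\|h\|_{\psi_1}\le K\|h\|_2\quad\mbox{for all }h\in\operatorname{span}\cF.
\end{equation}
It holds with an absolute constant for linear functionals of a centered log-concave vector. Section 7 verifies it for quadratic forms.

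We first work in a finite model, to which the general case is reduced in Section 5. Fix $1\le k\le N/2$ and put
$$
Q=N/k,\qquad L=\lceil\log_2Q\rceil.
$$
Let $T$ be a finite set with increasing partitions $\cA_0=\{T\},\cA_1,\dots,\cA_L$, the last into singletons, such that
\begin{equation}\label{card}
\log|\cA_l|\le2k2^l.
\end{equation}
Let $A_l(a)$ be the cell of $\cA_l$ that contains $a$. Let $\cV$ be the set of $v\in\R^T$ whose oscillation on each cell of $\cA_l$ is at most $2^{-l}$, for every $l$. Finally, let $Y$ be a centered random vector with $Y\in\cV$ and $\|Y\|_\infty\le1$. We assume that, for some $B\ge1$ and all probability vectors $\mu,\mu'$ on $T$, the variable $h=\langle\mu-\mu',Y\rangle$ satisfies
\begin{equation}\label{tail}
\P\big(|h|>B(\|h\|_2+Q^{-1})\big)\le3Q^{-4}.
\end{equation}

\section{The smooth maximum}

Let $\beta_l=2^l/L$ for $0\le l<L$, and let $\beta_{-1}=0$. For $x\in\R^T$ put $\Phi_{\{a\}}(x)=x_a$ at level $L$. For $A\in\cA_l$ with $l<L$ put
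$$
\Phi_A=\beta_l^{-1}\log\sum_{A'\in\cA_{l+1},\,A'\subset A}\exp(\beta_l\Phi_{A'}).
$$
Each $\Phi_A$ is smooth and convex, and its gradient is a probability vector on $A$. Write $\Phi=\Phi_T$, $q=\nabla\Phi$ and $\Lambda=14kL^2$.

\begin{lema}\label{soft}
(i) Each $q_a$ is positive and log-concave, and $\partial_bq_a\le0$ for $b\ne a$.

(ii) If $v\in\cV$, then $|\partial_v\log q_a|\le1$ and $-\partial_v^2\log q_a\le1$.

(iii) We have $0\le\Phi(x)-\max x\le\Lambda$. The set $\{a:x_a<\max x-\Lambda\}$ has $q(x)$-measure at most $Q^{-4}$.
\end{lema}

\begin{proof}
Let $c_l(a)=\beta_l(\Phi_{A_l(a)}-\Phi_{A_{l+1}(a)})\ge0$. The chain rule and summation by parts give
$$
\log q_a=-\sum_{l<L}c_l(a)=\sum_{l<L}(\beta_l-\beta_{l-1})(x_a-\Phi_{A_l(a)}),
$$
which proves (i).

For $v\in\cV$, the derivative of the $l$-th term of the last sum has modulus at most $\beta_l2^{-l}=1/L$. This gives the first bound in (ii). In the same way $|\partial_v\log\partial_b\Phi_A|\le1$ for $b\in A\in\cA_l$. Hence, for any $b_0\in A$,
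$$
\partial_v^2\Phi_A=\sum_{b\in A}(v_b-v_{b_0})\,\partial_v\partial_b\Phi_A\le2^{-l},
$$
and the second bound follows.

Clearly $0\le\Phi-\max x\le\sum_l\beta_l^{-1}\log|\cA_{l+1}|\le4kL^2$. The cell $A_{l+1}(a)$ has $q$-measure at most $e^{-c_l(a)}$. So outside a set of measure $Le^{-5L}\le Q^{-4}$ we have $c_l(a)\le4k2^l+5L$ for all $l$. There $\Phi-x_a=\sum_lc_l(a)/\beta_l\le\Lambda$.
\end{proof}

Let $G$ be any centered Gaussian vector in $\R^T$, and put
$$
U(x)=\E\Phi(x+G),\qquad p=\nabla U,\qquad\ell_a=\log p_a.
$$
Parts (i) and (ii) of Lemma \ref{soft} remain true for $p$. Log-concavity follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}. For (ii), note that $\partial_v\ell_a$ is an average of $\partial_v\log q_a$, while $\partial_v^2\ell_a$ is an average of $\partial_v^2\log q_a$ plus a variance. Define the Fisher information
$$
I_x(v)=\sum_ap_a(x)(\partial_v\ell_a(x))^2.
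$$

\begin{lema}\label{third}
Let $w\in\cV$, $\|v\|_\infty,\|v'\|_\infty\le1$, $\|h\|_\infty\le2$ and $r\ge0$. Then
$$
|\nabla^3U(x+w)[h,v,v']|\le Cr\big(I_x(v)+I_x(v')\big)+CQ^2\sum_{a:\,|h_a|>r}p_a(x).
$$
\end{lema}

\begin{proof}
The quadratic form $\kappa_a(v)=-\partial_v^2\ell_a$ is nonnegative. Differentiating $\sum_ap_a=1$ twice gives $\sum_ap_a\kappa_a(v)=I(v)$. Also
\begin{equation}\label{second}
|\partial_v\partial_{v'}p_a|\le p_a\Big(|\partial_v\ell_a||\partial_{v'}\ell_a|+\sqrt{\kappa_a(v)\kappa_a(v')}\Big).
\end{equation}
The sum of (\ref{second}) over $a$ is at most $I(v)+I(v')$. Since $2^{-L}v,2^{-L}v'\in\cV$, each term is also at most $8Q^2p_a$. Now $\nabla^3U[h,v,v']=\sum_ah_a\partial_v\partial_{v'}p_a$. Splitting this sum at $|h_a|=r$ gives the assertion with $I$ and $p$ evaluated at $x+w$.

To return to $x$, use $|\partial_w\ell_a|\le1$ and $|\partial_w\partial_v\ell_a|\le\sqrt{\kappa_a(v)}$. They give
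$$
|\partial_wI(v)|\le I(v)+2\sum_ap_a|\partial_v\ell_a|\sqrt{\kappa_a(v)}\le3I(v).
$$
Thus $I_{x+w}(v)\le e^3I_x(v)$ and $p_a(x+w)\le e\,p_a(x)$.
\end{proof}

\section{Chaining with resolvents}

Let $\cL=\cL(x)$ be the Jacobian matrix of $\ell$, so that $(\cL v)_a=\partial_v\ell_a$. Its off-diagonal entries are nonpositive. Its rows sum to zero, because $p$ is unchanged when a constant is added to all coordinates. If $v'=v+\tau\cL v$ with $\tau\ge0$, inspection of the extreme coordinates of $v$ shows that $\min v'\le v_a\le\max v'$. Hence
$$
R_\tau=(\mathrm{Id}+\tau\cL)^{-1}
$$
exists and is a stochastic matrix. It commutes with $\cL$, and $\mathrm{Id}-R_\tau=\tau\cL R_\tau$.

The next estimate depends on the probability that $a$ is \emph{nearly} maximal. This probability can be much larger than $p_a$.

\begin{prop}\label{key}
Fix $x\in\R^T$, $a\in T$ and $\tau>0$. If
$$
\P\big(x_a+G_a\ge\max(x+G)-\omega\big)\ge e^{-H},
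$$
then, with $\cL$ and $R_\tau$ taken at $x$,
$$
\Var\big((\cL R_\tau G)_a\big)\le8H+4+4(\omega+\Lambda)/\tau.
$$
\end{prop}

\begin{proof}
Let $c$ be row $a$ of $\cL R_\tau$. Put $\Sigma=\Cov G$, $\sigma^2=\langle\Sigma c,c\rangle$ and $\xi=-\frac12\Sigma c$. Solve
$$
y'(s)=R_\tau(y(s))\xi,\qquad y(0)=x.
$$
The vector field is smooth and bounded, so the solution is global. Put $\lambda(s)=\ell(y(s))$. Then $y'+\tau\lambda'=\xi$, and so $y''=-\tau\lambda''$. The chain rule gives $\lambda''=\cL y''-\kappa$, where $\kappa=(\kappa_b(y'))_{b\in T}\ge0$. Therefore
$$
\lambda''=-R_\tau(y)\kappa\le0.
$$
Put $\delta=\tau(\lambda(0)-\lambda(1))$, so that $y(1)=x+\xi+\delta$. By concavity of $\lambda_a$,
\begin{equation}\label{lower}
\delta_a/\tau\ge-\lambda_a'(0)=-\langle c,\xi\rangle=\sigma^2/2.
\end{equation}

We now bound $\delta_a$ from above. By the definition of $\delta$,
\begin{equation}\label{mass}
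1=\sum_bp_b(x)=\E\sum_bq_b(z+\delta)e^{\delta_b/\tau},\qquad z=x+\xi+G.
\end{equation}
The density of the law of $G$ with respect to that of $G+\xi$ has second moment $e^{\sigma^2/4}$. By the Cauchy--Schwarz inequality, the event $\{z_a\ge\max z-\omega\}$ thus has probability at least $e^{-2H-\sigma^2/4}$.

By Lemma \ref{soft}(iii), at least half of the measure $q(z+\delta)$ is carried by those $b$ for which $z_b+\delta_b\ge z_a+\delta_a-\Lambda$. On the above event these $b$ satisfy $\delta_b\ge\delta_a-\omega-\Lambda$. So (\ref{mass}) and (\ref{lower}) give
$$
1\ge\frac12\exp\Big(-2H-\frac{\sigma^2}4+\frac{\sigma^2}2-\frac{\omega+\Lambda}\tau\Big),
$$
which implies the assertion.
\end{proof}

From now on $\Cov G=\nu k\Cov Y$, where $0<\nu\le Q$. The resolvent that corresponds to level $l$ has the parameter
$$
\tau_l=2^{-l}\big(\sqrt{\nu2^{-l}}+L^2\big).
$$

\begin{lema}\label{level}
Fix $x$ and let $L\le2^l\le\nu$. For all $a$ outside a set of $p(x)$-measure at most $3Q^{-4}$,
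$$
\E(\cL R_{\tau_l}Y)_a^2\le C2^l/\nu.
$$
\end{lema}

\begin{proof}
Choose a point in each cell. The increment of $G$ between the point of a cell of $\cA_{j+1}$ and that of its parent has standard deviation at most $\sqrt{\nu k}\,2^{-j}$. Use (\ref{card}), $2^l\ge L$ and the union bound. With probability at least $1-Q^{-4}$, all these increments with $j\ge l$ have modulus at most $Ck\sqrt{\nu2^{-j}}$. Then $G$ oscillates by at most $\omega_0=Ck\sqrt{\nu2^{-l}}$ on every cell of $\cA_l$.

Given $G$, draw $\hat a$ from $q(x+G)$. Its law is $p(x)$. Let $\Omega$ be the event that the oscillation bound holds and $x_{\hat a}+G_{\hat a}\ge\max(x+G)-\Lambda$. Then $\P(\Omega^c)\le2Q^{-4}$. Call $a$ good if
$$
x_a\ge\max_{b\in A_l(a)}x_b-\omega_0-\Lambda
\quad\mbox{and}\quad
\P\big(\Omega\cap\{\hat a\in A_l(a)\}\big)\ge Q^{-4}/|\cA_l|.
$$
On $\Omega$ the point $\hat a$ satisfies the first condition. Summing over the cells that violate the second, we see that the points which are not good have measure at most $3Q^{-4}$.

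If $a$ is good, then on $\Omega\cap\{\hat a\in A_l(a)\}$,
$$
x_a+G_a\ge x_{\hat a}+G_{\hat a}-2\omega_0-\Lambda\ge\max(x+G)-2\omega_0-2\Lambda.
$$
So Proposition \ref{key} applies with $H=Ck2^l$ and $\omega=2\omega_0+2\Lambda$. Since $(\omega+\Lambda)/\tau_l\le Ck2^l$, it gives $\nu k\,\E(\cL R_{\tau_l}Y)_a^2\le Ck2^l$.
\end{proof}

We can now chain the third derivative.

\begin{prop}\label{deriv}
Let $Y^1,Y^2,Y^3$ be distributed as $Y$, with any joint law. For every $x$,
$$
\E\sup_{w\in\cV}|\nabla^3U(x+w)[Y^1,Y^2,Y^3]|\le C\min\{1,BL^2/\nu\}.
$$
\end{prop}

\begin{proof}
Since $I_x(Y)\le1$, Lemma \ref{third} with $r=2$ gives the bound $C$. We may therefore assume that $\nu\ge2L$. Let $l_0,\dots,l_1$ be the integers with $L\le2^l\le\nu$. Put $P_l=R_{\tau_l}(x)$ for these $l$, and $P_{l_1+1}=\mathrm{Id}$. All $P_l$ are nonrandom stochastic matrices that commute with $\cL$. Hence $\|P_lY\|_\infty\le1$ and $\|\cL P_lY\|_\infty\le1$. By Lemma \ref{level}, and trivially for $l=l_1+1$,
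\begin{equation}\label{fisher}
\E I_x(P_lY)\le C2^l/\nu.
\end{equation}

For $l_0\le l\le l_1$ consider the link
$$
h=(P_{l+1}-P_l)Y=\tau_l\cL P_lY-\tau_{l+1}\cL P_{l+1}Y,
$$
where the last term is absent if $l=l_1$. By Lemma \ref{level}, outside a set of $p(x)$-measure $6Q^{-4}$ we have $\|h_a\|_2\le C\rho_l$, where
$$
\rho_l=\tau_l\sqrt{2^l/\nu}=2^{-l}+L^2(\nu2^l)^{-1/2}\ge Q^{-1}.
$$
Condition (\ref{tail}) applies to each $h_a$. With $r_l=CB\rho_l$ it gives
\begin{equation}\label{bad}
\E\sum_{a:\,|h_a|>r_l}p_a(x)\le9Q^{-4}.
\end{equation}

Pass from $(P_{l_0}Y^1,P_{l_0}Y^2,P_{l_0}Y^3)$ to $(Y^1,Y^2,Y^3)$ level by level, changing one argument at a time. By Lemma \ref{third} with $r=2$ and by (\ref{fisher}), the initial term contributes at most $CL/\nu$. Level $l$ produces three terms. In each of them one argument is a link, and the other two have the form $P_lY^j$ or $P_{l+1}Y^j$. By the symmetry of $\nabla^3U$, Lemma \ref{third}, (\ref{fisher}) and (\ref{bad}), they contribute at most
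$$
CB\rho_l\frac{2^l}\nu+CQ^{-2}\le\frac{CB}\nu\Big(1+L^2\sqrt{2^l/\nu}\Big).
$$
The sum over $l\le l_1\le L$ is at most $CBL^2/\nu$.
\end{proof}

\begin{prop}\label{model}
Let $S$ be the sum of $N$ independent copies $Y_i$ of $Y$, and let $Z$ be centered Gaussian with the same covariance. For every $m\in\R^T$,
$$
|\E\max(S+m)-\E\max(Z+m)|\le CkBL^3.
$$
\end{prop}

\begin{proof}
Take $Z$ independent of $S$, and let $g(t)=\E\Phi(m+sS+\sqrt tZ)$ with $s=\sqrt{1-t}$. Fix $t\in(0,1)$ and define $U$ with $G=\sqrt tZ$, so that $\nu=tQ$. Put $x=m+s(S-Y_1)$, and let $Y'$ be a further independent copy of $Y$. Gaussian integration by parts and $\E\langle\nabla U(x),Y_1\rangle=0$ give
$$
g'(t)=\frac N2\,\E\Big(\nabla^2U(x+sY_1)[Y',Y']-\int_0^1\nabla^2U(x+\theta sY_1)[Y_1,Y_1]\,d\theta\Big).
$$
This would vanish if both Hessians were taken at $x$. Proposition \ref{deriv}, applied conditionally on $x$, therefore gives $|g'(t)|\le CN\min\{1,BL^2/(tQ)\}$. Integrating over $(0,1/Q)$ and $(1/Q,1)$ we get $|g(1)-g(0)|\le CkBL^3$. Replacing $\Phi$ by the maximum costs at most $\Lambda$.
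\end{proof}

\section{The comparison inequality}

\begin{theo}\label{main}
Let $\cF$ be a class of centered functions that satisfies (\ref{H}). Suppose that its $\psi_1$ diameter is at most $D$, and let $\Gamma\ge\max\{\gamma_1(\cF,\psi_1),D\}$. Then
$$
\Delta(\cF)\le CK\,\Gamma\log^5\Big(2+\frac{ND}\Gamma\Big).
$$
\end{theo}

\begin{proof}
Let $d$ be the $\psi_1$ distance. Choose an admissible sequence with $\sum_n2^nd(f,\cF_n)\le2\Gamma$ for all $f$. By Bernstein's inequality, (\ref{chain}) applies to $S$ with $c_n=C2^n$, and it applies to $Z$ with the same $c_n$. So at a cost $C\Gamma$ we may replace $\cF$ by $T=\cF_{n_*}$, and the drift by its supremum over each fibre of $\pi_{n_*}$.

Let $k=\min\{\Gamma/D,N/2\}$, and define $Q$, $L$, $\cA_0$ and $\cA_L$ as in Section 2. For $0<l<L$ let $\cA_l$ be generated by the maps $\pi_n$ with $2^n\le k2^l$. Such $l$ exist only if $k=\Gamma/D$. Then (\ref{card}) holds, and the cells of $\cA_l$ have diameter at most $d_l=8D2^{-l}$.

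Choose a point in every cell, and let $f_l$ be the point of $A_l(f)$. The function $f_0$ does not depend on $f$, so subtracting it changes neither expectation. We truncate the links $\zeta=f_{l+1}-f_l$. Let $b=10L$, and let $\tilde\zeta$ be $\zeta$ clipped to $[-bd_l,bd_l]$ and then centered. Let $\tilde f$ be the sum of the truncated links of $f$.

The normalized remainder $r=(\zeta-\tilde\zeta)(X)/d_l$ is centered, and $\E|r|^j\le2^{j+1}j!\,e^{-b}$. Hence $\E e^{\pm r/4}\le\exp(e^{-b})$ and $\E r^2\le16e^{-b}$. There are at most $e^{4k2^l}$ links of level $l$, and $Ne^{-b}\le k$. Consequently
$$
\E\max_\zeta|S(\zeta-\tilde\zeta)|+\E\max_\zeta|Z(\zeta-\tilde\zeta)|\le Cd_lk2^l\le CkD.
$$
Replacing $f-f_0$ by $\tilde f$ thus costs at most $CkDL$.

Put $Y=(\tilde f(X)/(8bd_0))_{f\in T}$. Since $|\tilde\zeta|\le2bd_l$, we have $Y\in\cV$ and $\|Y\|_\infty\le1$. Let $h=\langle\mu-\mu',Y\rangle$, and let $h^0$ be the same expression without truncation. Then $\|h-h^0\|_2\le e^{-b/2}\le Q^{-7}$, so $\P(|h-h^0|>Q^{-1})\le Q^{-4}$. By (\ref{H}),
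$$
\P(|h^0|>4KL\|h^0\|_2)\le2Q^{-4}.
$$
So (\ref{tail}) holds with $B=5KL$, and Proposition \ref{model} gives
$$
\Delta(\cF)\le C\Gamma+CkDL+Cbd_0kBL^3\le CK\Gamma L^5.
$$
It remains to note that $Q=\max\{ND/\Gamma,2\}$.
\end{proof}

Because the drift is arbitrary, the theorem also transfers moduli of continuity. Applied to $\cF-\cF$, it shows that for any $\rho\ge0$ the quantity $\E\sup_{f,g}(|S(f)-S(g)|-\rho(f,g))_+$ equals its Gaussian analogue, with the same $\rho$, up to an error of the same order. It also gives a Bernstein type inequality with no envelope of the class and with the Gaussian constant in front of $\sqrt u$.

\begin{coro}\label{conc}
Assume (\ref{H}). Let $\alpha=\sup_f\|f\|_{\psi_1}$, $\sigma^2=N\sup_f\|f\|_2^2$, $u\ge1$ and $\Gamma_u=\gamma_1(\cF,\psi_1)+u\alpha$. With probability at least $1-e^{-u}$,
$$
\sup_fS(f)\le\E\sup_fZ(f)+\sigma(\sqrt{2u}+2)+CK\Gamma_u\log^5\Big(2+\frac{N\alpha}{\Gamma_u}\Big).
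$$
\end{coro}

\begin{proof}
Take $J=\lfloor e^u\rfloor$ independent copies of the sample. On the product space, let $\cF'$ consist of the $J$ copies of $\cF$ and the zero function. By Bernstein's inequality it satisfies (\ref{H}) with constant $CK$. Once $2^{n-1}\ge\log_2(J+1)$, use zero and the copies of $\cF_{n-1}$ as its net of level $n$. This gives $\gamma_1(\cF',\psi_1)\le C\Gamma_u$.

Let $M_S$ and $M_Z$ be the maxima of $J$ independent copies of $\sup S$ and of $\sup Z$. Put $r=\E\sup Z+\sigma\sqrt{2u}$. Gaussian concentration gives $\E M_Z\le r$ and $\Var M_Z\le\sigma^2$. Giving the drift $r$ to the zero function, we obtain
$$
\E(M_S-r)_+\le\E(M_Z-r)_++\Delta(\cF')\le\sigma/2+\Delta(\cF')=:\eta.
$$
Hence $\P(M_S>r+3\eta)\le1/3$. By independence, $\P(\sup S>r+3\eta)\le J^{-1}\log(3/2)\le e^{-u}$. Theorem \ref{main} bounds $\Delta(\cF')$.
\end{proof}

\section{Square estimation with the exact leading term}

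We turn to the process of \cite{Bed}. Let $d$ be the $\psi_2$ distance on a class $\cF$, not necessarily centered, and let $\alpha=\sup_f\|f\|_{\psi_2}$. Put
$$
S_N(f)=\frac1N\sum_{i\le N}\big(f^2(X_i)-\E f^2(X)\big).
$$
Let $W$ be the centered Gaussian process with covariance $\Cov(f^2(X),g^2(X))$, and let $v^2=\sup_f\Var f^2(X)$. For squares, $\gamma_1$ can be replaced by the smaller functional
$$
\gamma^{(N)}(\cF)=\inf\sup_f\sum_{n\ge0}\min\{2^n,\sqrt{N2^n}\}\,d(f,\cF_n)\le\min\{\gamma_1,\sqrt N\gamma_2\},
$$
which is finite whenever $\gamma_2(\cF,d)$ is.

\begin{theo}\label{squares}
Suppose that the functions $f^2-\E f^2$, $f\in\cF$, satisfy (\ref{H}). For $\gamma\ge\gamma^{(N)}(\cF)$ and $u\ge1$ put
$$
\theta_u=\frac{\gamma/\alpha+u}N,\qquad
\varepsilon_u=\alpha^2\big(K\theta_u\log^5(2+1/\theta_u)+\theta_u^2\big).
$$
Then
$$
\Big|\E\sup_f|S_N(f)|-N^{-1/2}\,\E\sup_f|W(f)|\Big|\le C\varepsilon_1,
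$$
and with probability at least $1-e^{-u}$,
$$
\sup_f|S_N(f)|\le N^{-1/2}\Big(\E\sup_f|W(f)|+v(\sqrt{2u}+2)\Big)+C\varepsilon_u.
$$
Both statements also hold for the one-sided suprema.
\end{theo}

\begin{proof}
Let $\cG$ consist of zero and the functions $\pm(f^2-\E f^2)$. We show that $\Delta(\cG)\le CN\varepsilon_1$, which gives the statements on expectations. Choose an admissible sequence for which the sums defining $\gamma^{(N)}$ are at most $2\gamma$. As in \cite{Bed}, split $f=\pi f+h$, where $\pi=\pi_{n_*}$. Write $\|f\|_N^2=N^{-1}\sum_if^2(X_i)$.

The Euclidean norm of $(f(X_i))_{i\le N}$ has $L_p$ norm at most $C(\sqrt N+\sqrt p)\|f\|_{\psi_2}$. So (\ref{chain}) with $c_n=C2^{n/2}$, and the bound $|\cF_{n_*}|\le4^N$, give
$$
\Big\|\sup_f\|h\|_N\Big\|_2\le C\gamma/N,\qquad\Big\|\sup_f\|\pi f\|_N\Big\|_2\le C\alpha.
$$
The same bounds hold for $\|h\|_2$ and $\|\pi f\|_2$. Since $f^2-(\pi f)^2=2h\,\pi f+h^2$, the Cauchy--Schwarz inequality yields
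$$
\E\sup_f|S_N(f)-S_N(\pi f)|\le C\alpha^2(\theta_1+\theta_1^2).
$$
Next, $\|f^2-g^2\|_{\psi_1}\le2\alpha d(f,g)$. Hence (\ref{chain}) also gives
$$
N^{-1/2}\,\E\sup_f|W(f)-W(\pi f)|\le C\alpha^2\theta_1.
$$

It remains to treat the part of $\cG$ that comes from $\cF_{n_*}$. Its nets stop at level $n_*$, so its $\gamma_1$ functional is at most $C(\alpha\gamma+\alpha^2)$. Apply Theorem \ref{main} with $D=C\alpha^2$ and $\Gamma=C\alpha^2N\theta_1$. This proves the bound on $\Delta(\cG)$.

For the tail estimate, repeat the proof of Corollary \ref{conc}. The nets used there show that the union of $J$ independent copies of $\cF$ has $\gamma^{(N)}\le C(\gamma+u\alpha)$. By the first part of the proof, the associated class of squares has $\Delta\le CN\varepsilon_u$.
\end{proof}

If the $\varepsilon$-entropy of $\cF$ is $O(\varepsilon^{-\beta})$, then the error in the expectation is $O(N^{-1}\log^5N)$ for $\beta<1$, and $O(N^{-1/\beta}\log^5N)$ for $1<\beta<2$.

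\section{Compressed sensing}

Let $\xi$ be a centered subgaussian variable of variance one. Let $X\in\R^M$ have independent coordinates distributed as $\xi$, and let $A$ be the matrix with rows $N^{-1/2}X_i$. For $f=\langle t,\cdot\rangle$ we have $S_N(f)=|At|^2-|t|^2$ and $W(f)=\langle Wt,t\rangle$. Here $W$ is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians. Their variance is $1$ off the diagonal and $\E\xi^4-1$ on it.

Condition (\ref{H}) holds for all centered quadratic forms in $X$, with $K$ depending only on the law of $\xi$. Indeed, the diagonal and off-diagonal parts of such a form are orthogonal. The diagonal part is a linear combination of copies of $\xi^2-1$, so it either vanishes or is covered by Bernstein's inequality. By the Hanson--Wright inequality \cite{RV}, the off-diagonal part has $\psi_1$ norm at most $C\|\xi\|_{\psi_2}^2$ times its $L_2$ norm.

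So Theorem \ref{squares} applies to every bounded subset of $\R^M$, by passing to a countable dense subset. The restricted isometry constant $\delta_s$ is the supremum of $\big||At|^2-1\big|$ over unit vectors with at most $s$ nonzero coordinates.

\begin{coro}
Let $k=s\log(eM/s)\le N$. Then
$$
\Big|\E\delta_s-N^{-1/2}\,\E\max_{|I|=s}\|W_{I\times I}\|\Big|\le C_\xi\,\frac kN\log^5\Big(2+\frac Nk\Big).
$$
If $s$, $M/s$ and $N/k$ tend to infinity, at any rates, then $\E\delta_s=(2+o(1))\sqrt{k/N}$.
\end{coro}

\begin{proof}
The sparse unit vectors have $\varepsilon$-nets of cardinality at most $e^k(3/\varepsilon)^s$. Their $\gamma_1$ functional is therefore at most $Ck$, and Theorem \ref{squares} gives the first claim.

For the second claim, change the diagonal variance of $W$ to $2$. This changes the expected maximum by $O(\sqrt{\log M})=o(\sqrt k)$. The process $\langle Wt,t\rangle$ then has covariance $2\langle t,t'\rangle^2$. The nets give the upper bound $2(1-2\varepsilon)^{-1}\sqrt{k+s\log(3/\varepsilon)+1}$.

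For the lower bound, fix $s$ disjoint blocks of $\lfloor M/s\rfloor$ coordinates. Consider the unit vectors with one entry $s^{-1/2}$ in each block. On this set $1-\langle t,t'\rangle^2\ge1-\langle t,t'\rangle$. So the increments dominate those of $\sqrt2\langle g,t\rangle$, where $g$ is a standard Gaussian vector. The Sudakov--Fernique inequality gives the lower bound $\sqrt{2s}\,\E\max_{j\le M/s}g_j=(2+o(1))\sqrt k$.
\end{proof}

For first-order asymptotics of principal minors under growth restrictions on $s$, see \cite{CJL}. We close with two examples in which the error has order $\theta_1$. They show that Theorems \ref{main} and \ref{squares} are optimal in general, up to the logarithm.

First let $\xi$ be Gaussian, let $t$ run over the sphere, and let $M/N\to y\in(0,1)$. Then $\E\sup S_N\to2\sqrt y+y$ by \cite{Gem} and Gaussian concentration, while $N^{-1/2}\E\lambda_{\max}(W)\to2\sqrt y$. The difference is $y\asymp\theta_1$.

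Next let $\xi$ be a random sign, let $1/N\le\varepsilon\le1$, and take the vectors $e_1+\varepsilon e_j$, $2\le j\le M$, where $M=\lceil e^{CN}\rceil$. Here $S_N\le2\varepsilon$ everywhere. The Gaussian value $2\varepsilon N^{-1/2}\E\max_jg_j$ exceeds $4\varepsilon$ if $C$ is large. The error is thus of order $\varepsilon\asymp\theta_1$, whereas $\gamma_2^2/N\asymp\varepsilon^2$. So once the leading term is made exact, the second term $\gamma_2^2/N$ of \cite{Bed,Dir,MPT} no longer bounds the remainder, and $\gamma_1$ is needed.

\end{document}
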